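# The Price of Sharing Anchors in Function-Space Federated Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

FedQHD (Hou et al., 2026) federates clients with different encoders by having each of them regress a common teacher on a common list of anchor states. Its analysis bounds the resulting gap by a multiple of the encoder heterogeneity. We ask how small the best anchor list can make this multiple, and show that the answer grows with the number of clients $N$.

We study one compilation step with real features in a common reproducing kernel Hilbert space (RKHS), in the worst case over encoders. A client's *multiplier* is the largest ratio of its uniform least-squares error to the RKHS distance from the teacher to its feature space. With unlimited anchors, multipliers $a_1,\dots,a_N\ge1$ can always be approached simultaneously if and only if $\sum_i(2a_i-1)^{-2}\le1$. The best common value is therefore exactly $(1+\sqrt N)/2$. With $m\ge ND$ anchors and $D$ features per client, the best common value is $\Theta\big(\sqrt N\,\frac{t+1}{t+1-D}\big)$, where $t=\lfloor m/N\rfloor$. If each client ignores all but $t$ suitably chosen anchors, the value drops to exactly $\frac{t+1}{t+1-D}$, which no compilation rule can improve. Finally, we construct nearly aligned two-dimensional encoders for which a quarter of the clients have a federation gap of $\Omega(\sqrt N)$ times their heterogeneity, for every anchor list and all ridge parameters.

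## 1 Introduction

Agents with different value-function encoders cannot average their parameters, but they can average their predictions. In FedQHD (Hou et al., 2026), the server averages the clients' Q-values on $m$ anchor states. Each client then *compiles* this teacher into its own $D_i$ features by ridge regression.

Hou et al. bound the *federation gap* $\Delta_i$, the difference between the compiled function and the client's best approximation of $Q^\star$. For full-rank anchors and vanishing regularization, their bound reads

$$|\Delta_i(s,a)|\le\Big(1+\sqrt{m/\gamma_i}\Big)\,\bar h_i. \tag{1}$$

Here $\bar h_i$ measures encoder heterogeneity, and $\gamma_i$ is the least positive eigenvalue of the anchor Gram matrix. They conclude that the gap is $\mathcal O(\bar h_i)$ when $m\ge D_i$. The factor in (1) always exceeds $\sqrt{D_i}$, because the Gram matrix has trace at most $m$. One might hope that better anchors and a better analysis would turn it into an absolute constant.

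We show that anchor design removes the dependence on dimension, but that a dependence on the number of clients remains. Least squares is sensitive to how often each state is listed. Anchors added for one client dilute the anchors that another client needs, and a longer list does not resolve the conflict.

All results concern a single compilation step with real features. The upper bounds take vanishing regularization and let the anchors depend on the kernel and on all encoders, but not on the teacher. We prove the following.

- **An exact trade-off between clients.** With unlimited shared anchors, the multipliers that can be guaranteed are characterized by $\sum_i(2a_i-1)^{-2}\le1$ (Theorem 1). Consequently every federation has anchors with gap at most about $\frac{3+\sqrt N}{2}\bar h_i$, whatever the dimensions.
- **A matching lower bound on the federation gap.** The order $\sqrt N\,\bar h_i$ is unavoidable in the worst case. This holds with two features per client, arbitrarily small principal angles, and individually tuned ridge parameters (Theorem 2).
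- **The price of sharing at every budget.** An exchange algorithm selects finitely many shared anchors (Theorem 3). For equal dimensions $D$ and every $m\ge ND$, the minimax multiplier of shared least squares is $\Theta(\sqrt N)$ times that of the best compilation rule. Least squares on private sublists attains the latter (Theorem 4).

## 2 Related Work

**Federation through shared inputs.** FedMD (Li and Wang, 2019) and FedHPD (Jiang et al., 2025) distill predictions on public inputs. FedQHD replaces the distillation loop with a linear solve. Its guarantee is an upper bound in terms of the conditioning of the given anchors. It does not determine whether one list can serve all clients well.

**Uniform error of least squares.** Misspecification measured in the uniform norm can be amplified by a factor of order $\sqrt D$ (Du et al., 2020; Lattimore et al., 2020). Least squares attains this order with $O(D)$ designed points (Krieg et al., 2026; Chkifa et al., 2026, Corollary 16). Maran and Szepesvári (2026) study the amplification under a given sampling law and prove a limitation of scalar ridge. These results concern one feature space. Like FedQHD, we measure misspecification in the RKHS norm, which is larger. This is what makes dimension-free bounds possible with $O(D)$ points per client.

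**Sampling in an RKHS.** The closest result is due to Neumayer and Ullrich (2026). They prove that kernel interpolation on $m$ points of nearly maximal volume recovers the RKHS unit ball uniformly within $\frac{m+1}{m+1-D}$ times the $D$-th Gelfand width, and that this factor is sharp. The constant is theirs, and so is the example that we adapt in Appendix E.1. Their interpolant lies in the span of $m$ kernel sections, so in general a client cannot store it. The one-client case of Theorem 3 obtains the same constant by ordinary least squares in any prescribed $D$-dimensional space. For a single constant feature, the factor $1+1/m$ is familiar from core-sets for balls (Bădoiu and Clarkson, 2008).

**Optimal design.** For one model and one target, suitable weights turn least squares into best uniform approximation (Lawson, 1961). Such weights maximize lack of fit, as in T-optimal design (Atkinson and Fedorov, 1975). Braess and Dette (2013) treat sums of such criteria over several models. Our criterion is a kernel-valued, multi-client form of the DT criterion of Atkinson (2008). Averaging over exchanges is a standard way to analyze local search for designs (Madan et al., 2019).

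**Positioning of this work.** We determine the worst-case cost of making $N$ least-squares fits use the same design. The number $(1+\sqrt N)/2$ is familiar as the largest $\ell_\infty$ operator norm of an orthogonal projection on $\mathbb R^N$, and our extremal example uses that geometry. In our upper bound, however, $N$ counts clients, while the state space and the dimensions are arbitrary.

## 3 Preliminaries

### 3.1 Encoders in a common RKHS

Compilation treats each action separately, so we fix an action and omit it from the notation. Write $\|f\|_\infty=\sup_{s\in\mathcal S}|f(s)|$.

**Assumption 1 (Common RKHS).** The real RKHS $\mathcal H$ on the state space $\mathcal S$ has kernel $\kappa$ with $\kappa(s,s)\le1$. Each encoder $\Phi_i:\mathcal S\to\mathbb R^{D_i}$ satisfies $\|\Phi_i(s)\|_2\le1$, and its coordinates are linearly independent elements of $\mathcal H$.

These are the structural conditions of Hou et al. for real features. We call $(\mathcal S,\kappa,\Phi_1,\dots,\Phi_N)$ a *federation*. Let $\mathcal F_i$ be the span of the coordinates of $\Phi_i$, and let $\Pi_i$ be the $\mathcal H$-orthogonal projection onto it. The kernel bound is equivalent to $\|f\|_\infty\le\|f\|_{\mathcal H}$ for all $f\in\mathcal H$.

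### 3.2 Anchor-based compilation

An *anchor list* is a tuple $Z=(z_1,\dots,z_m)\in\mathcal S^m$. Repetitions are allowed, as they are under i.i.d. sampling. Let $X_i$ be the matrix with rows $\Phi_i(z_\ell)^\top$. Client $i$ compiles a teacher $T\in\mathcal H$ into

$$(C_i^{Z,\lambda}T)(s)=\Phi_i(s)^\top(X_i^\top X_i+\lambda I)^{-1}X_i^\top\,T|_Z .$$

We write $C_i^Z=C_i^{Z,0}$ for the limit as $\lambda\downarrow0$, which is ordinary least squares.

## 4 Problem Formulation

**Federation gap.** Let $\|Q^\star\|_{\mathcal H}\le B$, and let $\pi_i>0$ be weights summing to one. Client $i$ has oracle $\hat Q_i=\Pi_iQ^\star$ and representation error $\varepsilon_i=\|Q^\star-\hat Q_i\|_{\mathcal H}$. As in the analysis of FedQHD, the teacher is $\bar Q=\sum_j\pi_j\hat Q_j$, and

$$\Delta_i=\hat Q_i-C_i^{Z,\lambda}\bar Q,\qquad \bar h_i=\sum_{j\ne i}\pi_j\big(2B\sin\theta_{ij}+\varepsilon_i+\varepsilon_j\big).$$

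Here $\theta_{ij}$ is the largest principal angle between $\mathcal F_i$ and $\mathcal F_j$. The triangle inequality gives $\|\bar Q-\hat Q_i\|_{\mathcal H}\le\bar h_i$.

Hou et al. introduce the oracle as an $L^2(\mu)$ projection and use it as an $\mathcal H$ projection in their proofs. In our lower bound on the gap, the two coincide.

**Compilation multiplier.** If $X_i$ has full column rank, let $M_i(Z,s)$ be the least $M\ge0$ such that

$$|T(s)-(C_i^ZT)(s)|\le M\,\operatorname{dist}_{\mathcal H}(T,\mathcal F_i)\qquad\text{for all }T\in\mathcal H .$$

The *multiplier* of client $i$ is $M_i(Z)=\sup_sM_i(Z,s)$. If $X_i$ is rank deficient, some nonzero element of $\mathcal F_i$ vanishes on $Z$, and we set $M_i(Z)=\infty$. Taking $T=\bar Q$ shows that, for full-rank anchors and $\lambda=0$,

$$|\Delta_i(s)|\le\big(1+M_i(Z,s)\big)\,\bar h_i . \tag{2}$$

The server's task is to choose one list $Z$ that makes all $N$ multipliers small.

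## 5 Anchor Design for Closed-Form Compilation

For $m\ge d$, put $\Lambda(m,d)=\dfrac{m+1}{m+1-d}$.

### 5.1 Shared anchors

Fix priorities $\alpha_i>0$ summing to one and a budget $m\ge\sum_iD_i$. Let $\Lambda=\Lambda(m,\sum_iD_i)$. Let $K_Z$ be the kernel matrix of the anchors, and let $P_i$ be the orthogonal projector onto the column space of $X_i$. Define

$$\Psi(Z)=\sum_{i=1}^N\log\det(X_i^\top X_i)+\frac1\Lambda\sum_{i=1}^N\alpha_i\operatorname{tr}\big((I-P_i)K_Z\big). \tag{3}$$

The first sum rewards anchors that determine the clients' coefficients. The second rewards anchors on which the clients fit the kernel poorly.

Call $Z$ *$\delta$-stable* if $\Psi(Z)>-\infty$ and no replacement of one anchor increases $\Psi$ by more than $\delta$. The exchange algorithm has two steps.

1. For each client, list $D_i$ states with linearly independent feature vectors. Pad the list to length $m$.
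2. While some replacement of one anchor increases $\Psi$ by more than $\delta$, make it.

Since $\Psi$ is bounded above, the algorithm stops at a $\delta$-stable list for every $\delta>0$.

### 5.2 Private sublists

Alternatively, the server runs the algorithm separately for each client and concatenates the resulting lists. All clients still report their Q-values on the whole list, so the teacher is formed as before. Each client then regresses only on its own sublist.

## 6 Theoretical Analysis

### 6.1 An Exact Trade-off Between Clients

We first express the multiplier through a regression with values in $\mathcal H$. Put $r_i(s)=(I-\Pi_i)\kappa(\cdot,s)$, so that $\|r_i(s)\|_{\mathcal H}\le1$. For a finitely supported probability measure $\nu$, define the moments

$$H_i=\int\Phi_i\Phi_i^\top d\nu,\qquad J_i=\int r_i\,\Phi_i^\top d\nu .$$

We regard $J_i$ as a linear map from $\mathbb R^{D_i}$ to $\mathcal H$. When $H_i$ is invertible, the regression residual is

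$$\rho_i^\nu(s)=r_i(s)-J_iH_i^{-1}\Phi_i(s). \tag{4}$$

**Lemma 1 (Residual representation).** Suppose that $H_i$ is invertible.

(i) If $\nu$ is the empirical measure of $Z$, then $M_i(Z,s)=\|\rho_i^\nu(s)\|_{\mathcal H}$.

(ii) $\displaystyle\int\big(2\|\rho_i^\nu\|_{\mathcal H}-1\big)^2d\nu\le1$.

*Proof.* See Appendix A.

By (ii), states with multiplier at least $a\ge1$ occupy at most a fraction $(2a-1)^{-2}$ of the list. A client that can place this fraction of the anchors on its worst states is therefore protected. The worst states move when the list changes, so we use a fixed point to protect all clients at once.

**Theorem 1 (Exact trade-off).** Let $a_1,\dots,a_N\in[1,\infty)$.

(a) Suppose that $\sum_i(2a_i-1)^{-2}\le1$. For every federation and every $\delta>0$, there is a finite anchor list with $M_i(Z)\le a_i+\delta$ for all $i$. Moreover, there is a finitely supported distribution whose first $m$ i.i.d. draws have this property for all large $m$, almost surely.

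(b) Suppose that $\sum_i(2a_i-1)^{-2}>1$. There are $\delta>0$ and a federation with $N$ states and one feature per client in which every anchor list has $M_i(Z)\ge a_i+\delta$ for some $i$.

*Proof.* See Appendix B.

Taking equal $a_i$ and applying (2) gives the following.

**Corollary 1 (Unlimited anchors).** For $N\ge2$,

$$\sup_{\text{federations}}\ \inf_Z\ \max_iM_i(Z)=\frac{1+\sqrt N}{2}.$$

For every $\delta>0$, every federation has an anchor list such that, at $\lambda=0$, the bound $\|\Delta_i\|_\infty\le\big(\frac{3+\sqrt N}2+\delta\big)\bar h_i$ holds for all $i$, $Q^\star$ and $\pi$.

The obstruction also applies to other losses, including the two-action softmax cross-entropy on logit differences.

**Corollary 2 (Smooth distillation losses).** Let $\mathcal L(x,y)$ be twice continuously differentiable, convex in $x$, and minimized at $x=y$, with $\partial_x^2\mathcal L(0,0)>0$. Theorem 1(b) remains true if client $i$ compiles by minimizing $\sum_\ell\mathcal L(f(z_\ell),T(z_\ell))$ over $f\in\mathcal F_i$.

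*Proof.* See Appendix B.3.

### 6.2 A Lower Bound on the Federation Gap

Theorem 1(b) allows arbitrary teachers and uses no regularization. The next result uses the FedQHD teacher $\bar Q$ and allows any ridge parameters, even ones tuned with knowledge of $Q^\star$.

**Theorem 2 (Federation gap lower bound).** Let $N\ge4$ be even and let $\tau>0$. There are a federation with $D_i=2$ and $\pi_i=1/N$, and a target with $\|Q^\star\|_{\mathcal H}=B=1$, with the following properties.

(i) For all $i,j$, we have $\sin\theta_{ij}\le\tau$ and $0<\bar h_i\le\tau$.

(ii) For one measure $\mu$ of full support, each $\hat Q_i$ is also the $L^2(\mu)$ projection of $Q^\star$ onto $\mathcal F_i$.

(iii) For every anchor list of any length, at least $N/4$ clients satisfy

$$\|\Delta_i\|_\infty\ \ge\ \frac{\sqrt{N/2}-6}{96}\;\bar h_i\qquad\text{for all }\lambda\ge0 .$$

*Proof.* See Appendix C.

Together with Corollary 1, this shows that the best worst-case coefficient of $\bar h_i$ has order $\sqrt N$. The result is consistent with (1). It shows that no anchor list is well conditioned for all clients, so the constant in $\mathcal O(\bar h_i)$ cannot be bounded in terms of the dimensions alone.

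**Remark 1 (Realization as an MDP).** Our examples have finitely many states. To obtain a continuous state space with a continuous kernel, replace the states by disjoint closed intervals on which all functions are constant. Any target $Q^\star$ in these examples is the optimal action-value function of the MDP with self-loops, discount $\gamma$, and reward $(1-\gamma)Q^\star(s)$ for every action.

### 6.3 Finite Anchor Budgets

Theorem 1 does not bound the length of the list. The exchange algorithm achieves the same order in $N$ with a budget proportional to the total number of features.

**Theorem 3 (Stable anchor lists).** Under Assumption 1, let $m\ge\sum_iD_i$ and $\Lambda=\Lambda(m,\sum_iD_i)$. Every $\delta$-stable list satisfies

$$\sum_{i=1}^N\alpha_i\,M_i(Z,s)^2\le e^{\delta}\Lambda^2\qquad\text{for all }s\in\mathcal S .$$

In particular, equal priorities give $\max_iM_i(Z)\le e^{\delta/2}\sqrt N\,\Lambda$.

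*Proof.* See Appendix D.

**Remark 2 (Averaging over clients hides the loss).** Take $\alpha=\pi$, $\lambda=0$ and $m\ge2\sum_iD_i-1$, so that $\Lambda\le2$. By (2) and Minkowski's inequality, every state satisfies

$$\Big(\sum_i\pi_i\Delta_i(s)^2\Big)^{1/2}\le(1+2e^{\delta/2})\max_i\bar h_i .$$

This holds even in the federation of Theorem 2. There, many clients have a large gap, but at different states.

We now compare shared least squares with arbitrary compilation rules. Define

$$\mathsf{LS}(N,D,m)=\sup\ \inf_{Z\in\mathcal S^m}\ \max_iM_i(Z),$$

where the supremum is over federations of $N$ clients with $D_i=D$.

Define $\mathsf{OPT}(N,D,m)$ in the same way, but replace each $C_i^Z$ by an arbitrary map from the data $T|_Z$ to functions on $\mathcal S$. These maps are chosen together with $Z$. They may be nonlinear and need not take values in $\mathcal F_i$. The multiplier of such a map is the least $M$ for which its uniform error is at most $M\operatorname{dist}_{\mathcal H}(T,\mathcal F_i)$ for all $T$.

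**Theorem 4 (Price of sharing at every budget).** If $m<ND$, both quantities are infinite. If $m\ge ND$ and $t=\lfloor m/N\rfloor$, then

$$\mathsf{OPT}(N,D,m)=\frac{t+1}{t+1-D},\qquad \frac{\sqrt N}{8}\ \le\ \frac{\mathsf{LS}(N,D,m)}{\mathsf{OPT}(N,D,m)}\ \le\ 2\sqrt N .$$

Least squares on $\delta$-stable private sublists of length $t$ has multiplier at most $e^{\delta/2}\,\mathsf{OPT}(N,D,m)$. In particular, $\mathsf{LS}(1,D,m)=\frac{m+1}{m+1-D}$.

*Proof.* See Appendix E.

Thus closed-form least squares is a minimax optimal compilation rule, provided that each client may discard anchors. The factor $\sqrt N$ comes from requiring every client to fit the entire list.

## 7 A Worked Example

The following values are exact calculations; we ran no experiments. Let $N=k^2$ and $\mathcal S=\{1,\dots,N\}$. Client $i$ has one feature, equal to $-1$ at state $i$ and to $1/(k-1)$ elsewhere. The teacher is the constant $1$, so predicting zero would have error $1$.

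If every state is listed once, the fitted coefficient is $(k-1)/2$. The many small feature values outweigh the one large value, and the prediction at state $i$ has the wrong sign. Lemma 2 in Appendix B shows that no other shared list reduces the worst client's error.

| $N$ | Prediction at own state, shared list | Uniform error, shared list | Uniform error, own anchor only |
|---:|---:|---:|---:|
| 9 | −1 | 2 | 3/2 |
| 100 | −4.5 | 5.5 | 10/9 |
| 10,000 | −49.5 | 50.5 | 100/99 |

## 8 Conclusion

Anchor design can make the FedQHD guarantee independent of encoder dimension. It cannot make the guarantee independent of the number of clients while all clients regress on the same list. The optimal worst-case multiplier is $(1+\sqrt N)/2$ with unlimited anchors, and sharing costs a factor of order $\sqrt N$ at every feasible budget. Private sublists remove this cost and keep the closed-form solve.

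These are worst-case statements about one compilation step. They do not describe typical random Fourier encoders or the online training dynamics, and the designs require access to the kernel and the encoders. For $N\ge2$ and finite $m$, our bounds determine $\mathsf{LS}$ within a factor of 16. Its exact value remains open.

## Appendix A. Proof of Lemma 1

Throughout the appendices, unmarked norms and inner products are those of $\mathcal H$. In this proof we omit the client index.

(i) Write $T=\Pi T+T^\perp$. Least squares reproduces $\Pi T$, and $T^\perp(z)=\langle T^\perp,r(z)\rangle$ for every state $z$. Hence

$$T(s)-(C^ZT)(s)=\langle T^\perp,\rho^\nu(s)\rangle .$$

Since $\|T^\perp\|=\operatorname{dist}_{\mathcal H}(T,\mathcal F)$, Cauchy–Schwarz gives $M(Z,s)\le\|\rho^\nu(s)\|$. The vector $\rho^\nu(s)$ is orthogonal to $\mathcal F$, so $T=\rho^\nu(s)$ gives equality.

(ii) By (4), $\int\rho^\nu\Phi^\top d\nu=0$. The difference $r-\rho^\nu$ is a linear function of $\Phi$, so $\int\langle\rho^\nu,r-\rho^\nu\rangle\,d\nu=0$. Using $\|r\|\le1$, we get

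$$\int\|\rho^\nu\|^2d\nu=\int\langle\rho^\nu,r\rangle\,d\nu\le\int\|\rho^\nu\|\,d\nu .$$

Expanding $(2\|\rho^\nu\|-1)^2$ gives the claim. ∎

## Appendix B. Proofs of Theorem 1 and Corollary 2

### B.1 Achievability

Choose $\alpha_i\ge(2a_i-1)^{-2}$ with $\sum_i\alpha_i=1$. Choose $\epsilon\in(0,1)$ so small that, for all $i$,

$$a_i':=\tfrac12\Big(1+\big((1-\epsilon)\alpha_i\big)^{-1/2}\Big)\le a_i+\delta/3 .$$

By linear independence of the features, some finitely supported probability measure $\nu_0$ has $H_i(\nu_0)\succ0$ for all $i$. Let $\mathcal D$ be the set of measures $\epsilon\nu_0+(1-\epsilon)\sigma$, where $\sigma$ is a finitely supported probability measure. On $\mathcal D$ we have $H_i\succeq\epsilon H_i(\nu_0)$.

**Step 1: A finite set of states.** Fix a finite nonempty set $\mathcal S'\subseteq\mathcal S$. To a tuple $(\sigma_1,\dots,\sigma_N)$ of probability measures on $\mathcal S'$, associate

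$$\nu=\epsilon\nu_0+(1-\epsilon)\sum_i\alpha_i\sigma_i\in\mathcal D .$$

Map the tuple to the set of all $(\sigma_1',\dots,\sigma_N')$ in which each $\sigma_i'$ is supported on the maximizers of $\|\rho_i^\nu(s)\|$ over $s\in\mathcal S'$.

This correspondence acts on a product of simplices and has nonempty convex values. Its graph is closed, because each $\|\rho_i^\nu(s)\|$ is continuous in the tuple. By Kakutani's theorem (1941), it has a fixed point.

At the fixed point, let $A_i=\max_{s\in\mathcal S'}\|\rho_i^\nu(s)\|$. The measure $\nu$ gives mass at least $(1-\epsilon)\alpha_i$ to states with $\|\rho_i^\nu\|=A_i$. Lemma 1(ii) yields $(1-\epsilon)\alpha_i(2A_i-1)^2\le1$. Thus $A_i\le a_i'$ for all $i$.

**Step 2: All states.** The moment tuples $(H_i(\nu),J_i(\nu))_{i\le N}$ with $\nu\in\mathcal D$ form a bounded convex subset of the Hilbert space $\prod_i(\mathbb R^{D_i\times D_i}\times\mathcal H^{D_i})$. Its norm closure $\mathcal C$ is weakly compact. The bound $H_i\succeq\epsilon H_i(\nu_0)$ persists on $\mathcal C$, so (4) defines $\rho_i^x$ for every $x\in\mathcal C$.

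For fixed $f\in\mathcal H$ and $s$, the number $\langle f,\rho_i^x(s)\rangle$ depends continuously on finitely many bounded linear functionals of $x$. Therefore

$$\mathcal C_s=\{x\in\mathcal C:\ \|\rho_i^x(s)\|\le a_i'\text{ for all }i\}$$

is weakly closed. By Step 1, every finite family of these sets has a common point. Compactness gives a point $x^*\in\bigcap_{s\in\mathcal S}\mathcal C_s$.

**Step 3: An anchor list.** The features are bounded. Hence norm convergence of the moments, with invertible limits $H_i$, implies uniform convergence of the residuals. Approximating $x^*$ in norm gives $\nu\in\mathcal D$ with $\sup_s\|\rho_i^\nu(s)\|\le a_i+2\delta/3$ for all $i$.

Since $\nu$ has finite support, the moments of its empirical measures converge in norm almost surely. Lemma 1(i) now gives part (a). ∎

### B.2 Converse

**Lemma 2 (Two-level fit).** Let $\alpha\in(0,1)$, $\eta=\sqrt\alpha/(1-\sqrt\alpha)$ and $p\in[0,\alpha]$. The minimizer $c$ of $p(1+c)^2+(1-p)(1-\eta c)^2$ satisfies $1+c\ge\frac12(1+\alpha^{-1/2})$.

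*Proof.* Solving for $c$ gives

$$1+c=\frac{\eta(1+\eta)}{\frac p{1-p}+\eta^2},$$

which decreases in $p$. Put $x=\sqrt\alpha$. At $p=\alpha$, the numerator is $x/(1-x)^2$ and the denominator is $2x^2/\big((1-x)^2(1+x)\big)$. Their ratio is $(1+x)/(2x)$. ∎

On a set of $n$ states we will use the kernel

$$\kappa_\epsilon(s,s')=(1-\epsilon)+\epsilon\,\mathbb 1[s=s'],\qquad 0<\epsilon<1. \tag{5}$$

Its RKHS contains every function on the set. The constant function satisfies $\|\mathbf 1\|^2=n/((1-\epsilon)n+\epsilon)\le1/(1-\epsilon)$.

Suppose that $\Sigma=\sum_i(2a_i-1)^{-2}>1$, which forces $N\ge2$. Put $\alpha_i=(2a_i-1)^{-2}/\Sigma\in(0,1)$ and $b_i=\frac12(1+\alpha_i^{-1/2})$. Then $b_i>a_i$.

Take $\mathcal S=\{1,\dots,N\}$ with kernel (5). Let $\psi_i$ equal $-1$ at state $i$ and $\sqrt{\alpha_i}/(1-\sqrt{\alpha_i})$ elsewhere. Set $\Phi_i=\psi_i/\|\psi_i\|_\infty$.

In any anchor list, some state $i$ has relative frequency $p\le\alpha_i$. Client $i$ compiles the teacher $\mathbf 1$ into $c\psi_i$, with $c$ as in Lemma 2. Its error at state $i$ is $1+c\ge b_i$. Since $\operatorname{dist}_{\mathcal H}(\mathbf 1,\mathcal F_i)\le(1-\epsilon)^{-1/2}$, we obtain $M_i(Z)\ge\sqrt{1-\epsilon}\,b_i$.

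Choose $\epsilon$ so small that $\delta=\min_i(\sqrt{1-\epsilon}\,b_i-a_i)$ is positive. This proves part (b). ∎

### B.3 Smooth losses

Keep the federation, the client $i$ and the coefficient $c$ from B.2. Let $\beta=\partial_x^2\mathcal L(0,0)$. Since $\partial_x\mathcal L(y,y)=0$ for all $y$, we have $\partial_x\mathcal L(x,y)=\beta(x-y)+o(|x|+|y|)$.

Use the teacher $h\mathbf 1$ with $h\downarrow0$, and write $f=w\psi_i$. For fixed $c'$, the derivative of the objective at $w=hc'$ is

$$\beta h\sum_\ell\psi_i(z_\ell)\big(c'\psi_i(z_\ell)-1\big)+o(h)=\beta h\,(c'-c)\sum_\ell\psi_i(z_\ell)^2+o(h).$$

For $c'\neq c$ and small $h$, it has the sign of $c'-c$. By convexity, minimizers exist and all equal $hc+o(h)$. The error at state $i$, divided by $h$, therefore tends to $1+c$. The lower bound follows as in B.2. ∎

## Appendix C. Proof of Theorem 2

Write $N=2n$ and $\eta=n^{-1/2}$. Choose $\beta\in[0.96,1)$ so close to one that $R=\sqrt{5/(1-\beta)}$ satisfies $R\ge\max\{\sqrt n,16/\tau\}$ and that $\sqrt{1-\beta^2}\le\tau$. We normalize the target at the end.

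**Step 1: Functions and kernel.** The states are $1,\dots,n$ and three further states $x,y,o$. Let

$$\xi=\frac{1+(n-1)\eta^2}{1+(n-1)\eta}\in(0,1],$$

and define the following functions.

| Function | At $j\in\{1,\dots,n\}$ | At $x$ | At $y$ | At $o$ |
|---|---|---|---|---|
| $\psi_i$, $1\le i\le n$ | $1$ if $j=i$, otherwise $\eta$ | $0$ | $0$ | $0$ |
| $\psi_0$ | $1$ | $1$ | $0$ | $0$ |
| $q$ | $\beta\xi$ | $\beta(2-\xi)$ | $1$ | $0$ |
| $g$ | $0$ | $0$ | $0$ | $1$ |

The table is block triangular, and $(1-\eta)I+\eta\mathbf 1\mathbf 1^\top$ is invertible. So these $n+3$ functions form a basis of $\mathbb R^{\mathcal S}$.

Define the inner product of $\mathcal H=\mathbb R^{\mathcal S}$ on this basis. The function $g$ has norm one and is orthogonal to the others. The functions $q,\psi_0,\dots,\psi_n$ have norm $R$ and pairwise inner products $\beta R^2$. If $f$ has coefficient $u$ on $g$ and coefficient vector $c$ on the other functions, then

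$$\|f\|^2=u^2+5\|c\|_2^2+\beta R^2\Big(\sum_kc_k\Big)^2 .$$

At every state, the squares of $q,\psi_0,\dots,\psi_n$ sum to at most $5$. Hence $|f(s)|\le\sqrt5\,\|c\|_2\le\|f\|$ for $s\ne o$. Also $|f(o)|=|u|\le\|f\|$. Thus $\kappa(s,s)\le1$.

**Step 2: Encoders and oracles.** Client $i\le n$ uses $\psi=\psi_i$, and the other $n$ clients use $\psi=\psi_0$. Each client's encoder is

$$\Phi=\tfrac1{\sqrt2}\,(g+\psi,\ \psi).$$

It satisfies $\|\Phi(s)\|_2\le1$, and its coordinates span the same space as $g$ and $\psi$. Let $Q^\star=Rg+q$, whose norm is $B=\sqrt2R$. The client's oracle is $Rg+\beta\psi$.

We have $\sin\theta_{ij}\le\sqrt{1-\beta^2}$ and $0<\varepsilon_i=R\sqrt{1-\beta^2}\le\sqrt{10}$. Therefore

$$0<\bar h_i\le2\sqrt{20}+2\sqrt{10}<15.3<16\beta . \tag{6}$$

Let $\mu$ give mass $1/4$ to each of $x,y,o$ and mass $1/(4n)$ to every other state. For $i\ge1$, the definition of $\xi$ gives $\int(q-\beta\psi_i)\psi_i\,d\mu=0$. For $\psi_0$, the same integral equals $\frac\beta4\big((\xi-1)+(1-\xi)\big)=0$. Each residual $q-\beta\psi$ also vanishes on the support of $g$. This proves (ii).

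The teacher is

$$\bar Q=Rg+\frac\beta2\psi_0+\frac\beta{2n}\sum_{i=1}^n\psi_i .$$

On $\{1,\dots,n\}$ it takes a constant value $v\ge\beta/2$.

**Step 3: Underrepresented clients.** Fix an anchor list. Suppose that $k$ anchors lie in $\{1,\dots,n\}$, and that $k_i$ of them equal $i$. At least $n/2=N/4$ indices satisfy $k_i\le2k/n$. For such an index, put

$$L_1=\sum_\ell\psi_i(z_\ell)\ge\frac k{\sqrt n},\qquad L_2=\sum_\ell\psi_i(z_\ell)^2\le k_i+\frac kn\le\frac{3k}n .$$

In particular, $L_1\ge L_2\sqrt n/3$.

**Step 4: Every ridge parameter.** Let $\lambda>0$, and write the compiled function as $ug+c\psi_i$. Its weight vector is $\sqrt2\,(u,c-u)$, so the penalty is $2\lambda\big(u^2+(c-u)^2\big)$. The functions $g$ and $\psi_i$ have disjoint supports. Stationarity in $c$ therefore gives

$$(L_2+2\lambda)\,c=vL_1+2\lambda u\ \ge\ L_2\,\frac{\beta\sqrt n}6+2\lambda u .$$

Thus $c\ge\min\{\beta\sqrt n/6,\ u\}$. There are two cases.

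- If $u<R/2$, then $|\Delta_i(o)|=R-u>\sqrt n/2$.
- If $u\ge R/2$, then $c\ge\beta\sqrt n/6$, so the gap at state $i$ is at least $c-\beta\ge\beta(\sqrt n-6)/6$.

In both cases $\|\Delta_i\|_\infty\ge\beta(\sqrt n-6)/6$. The inequality passes to the limit $\lambda\downarrow0$. For $n\ge36$, combining it with (6) proves (iii). For smaller $n$, the right side of (iii) is negative.

Finally, divide $Q^\star$ by $B$. This divides $\Delta_i$ and $\bar h_i$ by the same number, and the new heterogeneity is at most $16/R\le\tau$. This proves (i). ∎

## Appendix D. Proof of Theorem 3

**Step 1: The trace is a residual sum of squares.** For a list $Z$ of any length, let $E_i(Z)=\operatorname{tr}((I-P_i)K_Z)$. Minimizing over linear maps $A:\mathbb R^{D_i}\to\mathcal H$, we have

$$E_i(Z)=\min_A\sum_\ell\|\kappa(\cdot,z_\ell)-A\Phi_i(z_\ell)\|^2=\min_A\sum_\ell\|r_i(z_\ell)-A\Phi_i(z_\ell)\|^2 .$$

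The second equality holds because $\Pi_i\kappa(\cdot,z)$ is a linear function of $\Phi_i(z)$. Taking $A=0$ shows that $E_i(Z)$ is at most the length of $Z$.

**Step 2: Deleting one anchor.** Let $Z$ be $\delta$-stable and fix a state $s$. Append $z_{m+1}=s$ to obtain $Z^+$. Let $Z^{(\ell)}$ be $Z^+$ with entry $\ell$ deleted, so that $Z^{(m+1)}=Z$. Define $\Psi(Z^+)$ by (3), with the same $\Lambda$.

Consider the regression of $r_i$ on $\Phi_i$ over $Z^+$. Let $u_{i\ell}\in\mathcal H$ be its residuals, and let $p_{i\ell}\in[0,1]$ be the diagonal entries of $I-P_i(Z^+)$. Then

$$\sum_{\ell=1}^{m+1}(1-p_{i\ell})=D_i,\qquad\sum_{\ell=1}^{m+1}\|u_{i\ell}\|^2\le m+1 . \tag{7}$$

We use the standard deletion identities of least squares (Cook and Weisberg, 1982).

- Deleting entry $\ell$ multiplies $\det(X_i^\top X_i)$ by $p_{i\ell}$.
- If $p_{i\ell}>0$, the deletion lowers $E_i$ by $\|u_{i\ell}\|^2/p_{i\ell}$.
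- If $p_{i\ell}>0$, the refitted model has residual $u_{i\ell}/p_{i\ell}$ at the deleted entry.

These follow from the matrix determinant lemma and the Sherman–Morrison formula. For responses in $\mathcal H$, apply them coordinatewise in an orthonormal basis of the span of the responses.

Put $q_\ell=\prod_ip_{i\ell}$. Whenever $q_\ell>0$, the cost of the deletion is

$$c_\ell:=\Psi(Z^+)-\Psi(Z^{(\ell)})=-\log q_\ell+\frac1\Lambda\sum_i\alpha_i\frac{\|u_{i\ell}\|^2}{p_{i\ell}} .$$

Since $\Psi(Z)$ is finite, $q_{m+1}>0$. Up to order, each $Z^{(\ell)}$ differs from $Z$ by at most one replacement. Stability gives

$$c_{m+1}\le c_\ell+\delta\qquad\text{whenever }q_\ell>0 . \tag{8}$$

**Step 3: Some deletion is cheap.** We have $q_\ell\ge1-\sum_i(1-p_{i\ell})$. By (7),

$$W:=\sum_\ell q_\ell\ \ge\ m+1-\sum_iD_i=\frac{m+1}\Lambda .$$

Average $c_\ell$ over the indices with $q_\ell>0$, using the weights $q_\ell/W$. For the first term, Jensen's inequality gives

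$$\sum_\ell\frac{q_\ell}W\log\frac1{q_\ell}\le\log\frac{m+1}W\le\log\Lambda .$$

For the second term, $q_\ell\le p_{i\ell}$ and (7) give

$$\frac1{\Lambda W}\sum_i\alpha_i\sum_\ell\frac{q_\ell}{p_{i\ell}}\|u_{i\ell}\|^2\le\frac{m+1}{\Lambda W}\le1 .$$

With (8), we obtain $c_{m+1}\le\log\Lambda+1+\delta$.

**Step 4: A large multiplier makes deleting $s$ expensive.** Let $V=\sum_i\alpha_iM_i(Z,s)^2$. We may assume that $V>0$. By Lemma 1(i) and the third deletion identity, $M_i(Z,s)=\|u_{i,m+1}\|/p_{i,m+1}$. Writing $q=q_{m+1}$, we get

$$c_{m+1}=-\log q+\frac1\Lambda\sum_i\alpha_i\,p_{i,m+1}M_i(Z,s)^2\ \ge\ -\log q+\frac{qV}\Lambda\ \ge\ 1+\log\frac V\Lambda .$$

The first inequality uses $p_{i,m+1}\ge q$, and the second uses $x\ge1+\log x$. Comparing with Step 3 gives $V\le e^\delta\Lambda^2$. ∎

## Appendix E. Proof of Theorem 4

Suppose that $m<ND$, and take feature spaces with disjoint supports. Some client has fewer than $D$ anchors in its support, so a nonzero $T\in\mathcal F_i$ vanishes on $Z$. No rule can reproduce both $T$ and $-T$. Both quantities are therefore infinite.

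From now on, let $m\ge ND$ and $\Lambda_t=\Lambda(t,D)$.

### E.1 The value of OPT

Apply Theorem 3 to each client alone, with budget $t$. The concatenated list has length $Nt\le m$, and we pad it to length $m$. Regressing on private sublists gives multipliers at most $e^{\delta/2}\Lambda_t$. Hence $\mathsf{OPT}\le\Lambda_t$. When $N=1$, this also gives $\mathsf{LS}\le\Lambda_t$.

For the converse, we use disjoint real copies of the example of Neumayer and Ullrich (2026, Proposition 3.1). Every vector majorized by a prescribed spectrum is the diagonal of a real symmetric matrix with that spectrum (Horn, 1954). So there is an orthogonal projector $P$ on $\mathbb R^{t+1}$ with rank $D$ and constant diagonal $D/(t+1)$.

Take $N$ groups of $t+1$ states. Use the block-diagonal kernel with blocks

$$(1-\epsilon)\Lambda_t(I-P)+\epsilon P .$$

Its diagonal is at most one, because $I-P$ has diagonal $1/\Lambda_t$. Let $\mathcal F_i$ be the range of $P$ on group $i$, extended by zero. Here and below, the encoder is any basis of $\mathcal F_i$, scaled to satisfy Assumption 1.

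Some group $i$ contains at most $t$ anchors, so one of its states $s$ is not listed. The indicator $\mathbf 1_s$ satisfies

$$\operatorname{dist}_{\mathcal H}(\mathbf 1_s,\mathcal F_i)^2=\frac{(I-P)_{ss}}{(1-\epsilon)\Lambda_t}=\frac1{(1-\epsilon)\Lambda_t^2}.$$

The teachers $\pm\mathbf 1_s$ produce the same data, so every rule has error at least one on one of them. Its multiplier is at least $\sqrt{1-\epsilon}\,\Lambda_t$. Letting $\epsilon\downarrow0$ proves $\mathsf{OPT}=\Lambda_t$. Since $\mathsf{LS}\ge\mathsf{OPT}$, the case $N=1$ is complete.

### E.2 Upper bound on LS

**Case $t\ge D+1$.** Since $m+1\ge Nt$,

$$\Lambda(m,ND)\le\frac t{t-D}\le2\Lambda_t .$$

Theorem 3 with equal priorities and $\delta\downarrow0$ gives $\mathsf{LS}\le2\sqrt N\Lambda_t$.

**Case $t=D$.** For each client, choose $D$ states whose feature determinant has absolute value within a factor $1+\delta$ of the supremum. Concatenate these states and pad the list to length $m$.

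By Cramer's rule, each $\Phi_i(s)$ is a combination of the client's $D$ chosen feature vectors, with coefficients of magnitude at most $1+\delta$. The vector $\omega=X_i(X_i^\top X_i)^{-1}\Phi_i(s)$ is the minimum-norm solution of $X_i^\top\omega=\Phi_i(s)$. Hence $\|\omega\|_2\le(1+\delta)\sqrt D$.

The residual (4) equals $r_i(s)-\sum_\ell\omega_\ell r_i(z_\ell)$, so

$$M_i(Z,s)\le1+\|\omega\|_1\le1+(1+\delta)\sqrt{mD}.$$

Here $m<N(D+1)$ and $\Lambda_t=D+1$. Letting $\delta\downarrow0$ gives $\mathsf{LS}\le1+\sqrt N(D+1)\le2\sqrt N\Lambda_t$.

### E.3 Lower bound on LS

**Step 1: Construction.** Let $N\ge2$. Take disjoint groups $G_1,\dots,G_N$ of $t+1$ states each, with kernel (5) on their union.

Put $b=t+2-D$, so that $2\le b\le t+1$. Partition each group into $b$ blocks of size at least $k=\lfloor(t+1)/b\rfloor\ge1$. Then

$$\Lambda_t=\frac{t+1}{b-1}\le\frac{2(t+1)}b\le4k . \tag{9}$$

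Let $U_i$ be the space of functions supported on $G_i$ that sum to zero on every block. Its dimension is $t+1-b=D-1$. Let $\psi_i$ equal $-1$ on $G_i$ and $\eta=1/(\sqrt N-1)$ elsewhere. Set $\mathcal F_i=U_i\oplus\operatorname{span}\{\psi_i\}$.

Fix $Z$, and choose a group $G_i$ containing $m_i\le m/N$ anchors. Then $m_i\le t$, so some state $s\in G_i$ is not listed. We may assume that $X_i$ has full column rank, since otherwise $M_i(Z)=\infty$. Write $C_i^Z\mathbf 1=u+c\psi_i$ with $u\in U_i$, and let $e=\mathbf 1-u-c\psi_i$ be the error.

**Step 2: The other groups make $c$ large.** For fixed $c$, minimize the least-squares objective over $u\in U_i$. By homogeneity, the result is

$$w(1+c)^2+(m-m_i)(1-\eta c)^2,\qquad w=\min_{u'\in U_i}\sum_{\ell:\,z_\ell\in G_i}\big(1-u'(z_\ell)\big)^2\in[0,m_i].$$

The ratio $p=w/(w+m-m_i)$ is at most $m_i/m\le1/N$. Lemma 2 with $\alpha=1/N$ gives $1+c\ge(1+\sqrt N)/2$.

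**Step 3: The error of a block concentrates at $s$.** Let $\mathcal B$ be the block containing $s$. For $z\in\mathcal B\setminus\{s\}$, the function $\mathbf 1_z-\mathbf 1_s$ belongs to $\mathcal F_i$. Full rank forces $z$ to be an anchor. The normal equation for this function then gives $e(z)=0$.

Since $u$ sums to zero on $\mathcal B$, it follows that

$$e(s)=\sum_{z\in\mathcal B}e(z)=|\mathcal B|\,(1+c)\ge k\,\frac{1+\sqrt N}2 .$$

Using $\operatorname{dist}_{\mathcal H}(\mathbf 1,\mathcal F_i)\le(1-\epsilon)^{-1/2}$ and (9), we obtain $M_i(Z)\ge\sqrt{1-\epsilon}\,\sqrt N\,\Lambda_t/8$. Letting $\epsilon\downarrow0$ completes the proof. ∎
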